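# Lower Bounds for Fair and Efficient Completion with a Single Frozen Good

Claude

*Autonomous unpublished manuscript*

## Abstract

In the completion problem of Prakash HV, Igarashi and Vaish, some indivisible goods are frozen to given agents. The question is whether the other goods can be allocated so that the result is fair and Pareto optimal (PO) among all allocations. We show that the problem is hard even when a *single* good is frozen.

For two agents with additive valuations encoded in binary, it is $\Sigma_2^p$-complete for each of envy-freeness up to one good (EF1), proportionality up to one good (Prop1), and maximin share (MMS). In fact, for any fixed small $\varepsilon>0$, it is $\Sigma_2^p$-hard to tell whether some PO completion is envy-free or every PO completion leaves an agent with at most an $\varepsilon$ fraction of her total value. For lexicographic valuations, the EF1+PO and MMS+PO problems are NP-complete. These results settle the three completion problems left open in the original classification.

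We also solve EF1 and EF1+PO completion for $n$ lexicographic agents and $m$ goods in time $2^{O(n^2)}\mathrm{poly}(m)$. Under the Satisfiability Hypothesis, $n^2$ cannot be replaced by $n^{2-\varepsilon}$. This lower bound uses one frozen good for EF1+PO, and one frozen good per agent for EF1.

## 1 Introduction

A division of goods often has to respect earlier commitments. A will, for instance, may leave a painting to one heir and say nothing about the rest of the estate. Prakash HV, Igarashi and Vaish [17] model such commitments as *frozen* goods. They ask whether the remaining goods can be allocated so that the overall outcome is fair and efficient.

They classify this *completion* problem for several fairness notions and valuation classes. Three completion problems remain open in their summary table: EF1+PO and MMS+PO for lexicographic valuations, and MMS+PO for additive valuations. Two others, EF1+PO and Prop1+PO for additive valuations, are shown to be NP-hard without a matching upper bound.

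One might hope for better results when the commitments are mild. If the frozen allocation is EF1 and its envy graph is acyclic, an EF1 completion always exists and can be found efficiently [17, Proposition 5]. This covers every instance with a single frozen good.

The guarantee does not survive the addition of Pareto optimality. Suppose two agents value both of the goods $f$ and $g$ positively, agent 1 prefers $g$, and agent 2 prefers $f$. Freeze $f$ to agent 1. Giving $g$ to agent 1 violates EF1, and giving it to agent 2 leaves a mutually profitable swap. We show that this obstruction, a Pareto improvement that must move the frozen good, is enough to prove optimal hardness results.

| Problem | Lexicographic, [17] | Lexicographic, this paper | Additive, [17] | Additive, this paper |
|---|---|---|---|---|
| EF1 | NP-c | tight time bound† (Th. 1, 2) | NP-c | |
| EF1+PO | open | NP-c, tight time bound† (Th. 1, 2) | NP-h | $\Sigma_2^p$-c (Cor. 2) |
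| Prop1+PO | Poly | | NP-h | $\Sigma_2^p$-c (Cor. 2) |
| MMS+PO | open | NP-c (Th. 3) | open | $\Sigma_2^p$-c (Cor. 2) |

**Table 1.** *Complexity of completion. The new lower bounds in the last three rows use one frozen good, and those in the last column use two agents. The mark † means time $2^{O(n^2)}\mathrm{poly}(m)$, and no $2^{O(n^{2-\varepsilon})}\mathrm{poly}(m)$ algorithm under the Satisfiability Hypothesis.*

**Our Contributions.** Table 1 summarizes the results.

- For *lexicographic* valuations, we encode a 3-CNF formula with $s$ clauses in an EF1+PO completion instance with one frozen good and only $O(\sqrt s)$ agents. The same compression is possible for EF1 with one frozen good per agent. A $2^{O(n^2)}\mathrm{poly}(m)$ algorithm shows that the resulting exponent is optimal. The main tool is a way of enforcing $\Theta(n^2)$ color lists with $O(n)$ agents. We also observe that hardness for MMS+PO follows from a theorem on serial dictatorship.

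- For *additive* valuations, we prove a gap theorem for two agents and one frozen good. It gives $\Sigma_2^p$-completeness simultaneously for PO combined with envy-freeness, EF1, Prop1, MMS, or any constant approximation of MMS. With two frozen goods, deciding whether any PO completion exists is already $\Sigma_2^p$-complete.

**Related Work.** Deligkas et al. [9] study the parameterized complexity of envy-free completion, and Boehmer and Kreisel [4] study agents with initial utilities.

Without frozen goods, EF1+PO allocations always exist for additive valuations [6]. Deciding whether an envy-free PO allocation exists is $\Sigma_2^p$-complete [8]. Bu and Tao [5] extend this to a constant number of agents, and show that for two additive agents the problem lies in NP. Gupta and Seetharaman [11] prove that the existence of an MMS allocation is $\Delta_2^p$-complete. This also classifies MMS+PO without frozen goods, because Pareto improvements preserve MMS. One frozen good therefore raises the complexity of all three problems for two agents, unless the polynomial hierarchy collapses.

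The connection between lexicographic EF1 completion and rainbow coloring is due to [17]. Their reduction has more agents than unallocated goods, so its instances can be solved in time $2^{O(n\log n)}$. The closest result to our compression is by Kowalik and Socała [14], who encode $s$ clauses as list edge coloring on $O(\sqrt s)$ vertices. They use lists drawn from $\Theta(s)$ colors, whereas every color costs us an agent. Our grouping of variables is a standard technique (see [7]). Enforcing many equations through one vanishing sum of squares is also a familiar idea (see [1]).

For additive valuations, we start from the group coloring theorem of Král' and Nejedlý [15]. Haviv and Regev [12] used it in a similar way for the covering radius of lattices. Eggermont and Woeginger [10] showed that finding a gap among the subset sums in a given interval is $\Sigma_2^p$-complete. We need a modular version of that statement. Encoding subset sums in a Pareto test by nearly identical valuations is known from coNP-hardness proofs (see [2]).

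## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

**Problem instance.** An instance has agents $N=[n]$, a set $M$ of $m$ goods, a valuation $v_i$ for each agent, and pairwise disjoint sets $F_1,\dots,F_n\subseteq M$ of frozen goods. An *allocation* is an ordered partition $A=(A_1,\dots,A_n)$ of $M$, with empty bundles allowed. We call it a *completion* if $F_i\subseteq A_i$ for all $i$.

**Valuation function.** An *additive* valuation is given by nonnegative rationals $v_i(g)$ in binary, and $v_i(S)=\sum_{g\in S}v_i(g)$. A *lexicographic* valuation is given by a strict ranking of $M$. Of two distinct bundles, the agent prefers the one containing her highest-ranked good in their symmetric difference.

**Fairness notions.** An allocation $A$ is

- *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$;
- *EF1* if, for all $i,j$, this inequality holds after deleting at most one good from $A_j$;
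- *Prop1* if each agent $i$ reaches $v_i(M)/n$ after adding at most one good to $A_i$;
- *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$, where $\mu_i$ is the maximum of $\min_j v_i(Y_j)$ over all completions $Y$.

MMS means $1$-MMS. With one frozen good, every partition can be relabeled into a completion, so $\mu_i$ is the usual maximin share.

**Pareto optimality.** An allocation is PO if no allocation is at least as good for every agent and strictly better for some agent. The dominating allocation may move frozen goods. This is the main definition of [17], and our lower bounds involving PO depend on it.

We use two facts about lexicographic valuations.

- **(L1)** An allocation is PO if and only if it results from a *picking sequence*, that is, a sequence of agents, with repetitions, who take their favorite remaining good in turn [13]. This can be checked greedily in polynomial time.
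- **(L2)** Let $T_i(A)$ be the set of goods that $i$ ranks above every good in $A_i$, with $T_i(A)=M$ if $A_i=\emptyset$. Then $A$ is EF1 if and only if $|A_j\cap T_i(A)|\le1$ for all $i,j$ [17]. Indeed, $i$ strictly prefers a set disjoint from $A_i$ to $A_i$ exactly when it meets $T_i(A)$.

**$p$-Completion.** For a property $p$, this problem asks whether some completion satisfies $p$.

**Satisfiability Hypothesis.** We use the Satisfiability Hypothesis (SH) of Stearns and Hunt [19] in the following form: there is no $\varepsilon>0$ for which 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\varepsilon})}$. See [16] for equivalent forms and for its role as a replacement for the Exponential Time Hypothesis. Our reductions themselves are unconditional.

## 3 Lexicographic Valuations

**Envy-Freeness Up to One Good.** Our first result says that $n$ agents can express a formula of size $\Theta(n^2)$.

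**Theorem 1.** *A 3-CNF formula with $s$ clauses can be transformed in polynomial time into an equivalent instance, with lexicographic valuations, $O(\sqrt s)$ agents and $O(s)$ goods, of each of the following problems:*

1. *EF1+PO-Completion with a single frozen good;*
2. *EF1-Completion with one frozen good per agent.*

*Both problems are therefore NP-complete. Under SH, neither can be solved in time $2^{O(n^{2-\varepsilon})}\mathrm{poly}(m)$ for any $\varepsilon>0$.*

A vertex coloring of a hypergraph is *rainbow* if no hyperedge contains two vertices of the same color. We will represent vertices by goods, and colors and hyperedges by agents. We therefore need hard coloring instances with few colors and few hyperedges. These are easy to obtain if each vertex may have a list of permitted colors, as the next lemma shows. Its proof is in Appendix A.

**Lemma 1.** *Given a 3-CNF formula with $s$ clauses, one can construct in polynomial time a hypergraph with $O(s)$ vertices and $O(\sqrt s)$ hyperedges, together with a list of two or three colors for each vertex, such that:*

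- *there are $O(\sqrt s)$ colors, and each occurs in $O(\sqrt s)$ lists;*
- *a rainbow coloring from the lists exists if and only if the formula is satisfiable.*

The difficulty is to remove the lists. There are $\Theta(s)$ of them, and we can afford only $O(\sqrt s)$ further hyperedges. Our new hyperedges impose linear equations on the deviations from the lists. A suitable combination of these equations has only nonnegative terms, which forces every vertex to obey its list.

**Lemma 2.** *Let $(X,E)$ be a hypergraph with lists $L(x)\subseteq[k]$, where $1\le|L(x)|\le3$ and each color occurs in at most $\Delta$ lists. In time polynomial in $k$ and the size of $(X,E)$, one can construct a hypergraph $H$ with at most $3|X|+k$ vertices, none of them isolated, and $|E|+O(\Delta+k)$ hyperedges. It has a rainbow $k$-coloring if and only if $(X,E)$ has a rainbow coloring from the lists.*

*Proof.* For each $x\in X$, form a *block* $B_x$ consisting of $x$ and $|L(x)|-1$ new vertices. Add *palette* vertices $p_1,\dots,p_k$. Call $\Gamma\subseteq X$ *separated* if its members have pairwise disjoint lists. The *guard* of a separated set is

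$$h(\Gamma)=\bigcup_{x\in\Gamma}B_x\ \cup\ \Big\{p_c: c\notin\bigcup_{x\in\Gamma}L(x)\Big\}.$$

It has exactly $k$ vertices.

*Choosing the guards.* Associate with $x$ the polynomial

$$P_x(z)=\prod_{l\in L(x)}(l-z)^2=\sum_{t=0}^{6}a_t(x)(-z)^t .$$

The $a_t(x)$ are nonnegative integers with sum $P_x(-1)\le(k+1)^6$. Write them in base $k+1$ as $a_t(x)=\sum_{u=0}^6 d_{t,u}(x)(k+1)^u$. This defines 49 *digit functions* $d_{t,u}:X\to\{0,\dots,k\}$, and

$$P_x(z)=\sum_{t,u}(-z)^t(k+1)^u\,d_{t,u}(x).\tag{1}$$

For each digit function $d$, we construct functions $\varphi_d:X\to[6\Delta]$ and $\psi_d=\varphi_d+d$ whose level sets are all separated. Process the vertices one at a time. The list of the current vertex $x$ meets at most $3(\Delta-1)$ other lists. Each earlier vertex $y$ with such a list rules out two values for $\varphi_d(x)$, namely $\varphi_d(y)$ and $\psi_d(y)-d(x)$. Hence some value in $[6\Delta]$ remains.

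The hyperedges of $H$ are those of $E$, the palette $\{p_1,\dots,p_k\}$, and the guards of all nonempty level sets of all $\varphi_d$ and $\psi_d$. Their number is at most $|E|+1+49(12\Delta+k)$, and they cover every vertex.

*From a list coloring to a coloring of $H$.* Extend the color of each $x$ to a bijection from $B_x$ to $L(x)$, and give $p_c$ color $c$. The palette and every guard then contain each color exactly once.

*From a coloring of $H$ to a list coloring.* Take a rainbow $k$-coloring of $H$, and rename the colors so that $p_c$ has color $c$. Fix a color $c$. Let $\nu(x)$ be the number of vertices of color $c$ in $B_x$, and put

$$\delta(x)=\nu(x)-\mathbf 1[c\in L(x)].$$

Each guard $h(\Gamma)$ of $H$ contains exactly one vertex of color $c$. If no list in $\Gamma$ contains $c$, that vertex is $p_c$. Otherwise exactly one list in $\Gamma$ contains $c$, and that vertex lies in one of the blocks. In both cases, $\sum_{x\in\Gamma}\delta(x)=0$.

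Thus $\delta$ sums to zero on every level set of $\varphi_d$ and of $\psi_d$. For each digit function $d$, it follows that

$$\sum_x d(x)\delta(x)=\sum_x\psi_d(x)\delta(x)-\sum_x\varphi_d(x)\delta(x)=0 .$$

By (1), the function $x\mapsto P_x(c)$ is a linear combination of the digit functions. It vanishes when $c\in L(x)$, so

$$0=\sum_xP_x(c)\delta(x)=\sum_{x:\,c\notin L(x)}P_x(c)\,\nu(x).$$

In the last sum, $P_x(c)>0$ and $\nu(x)\ge0$. Hence $\nu(x)=0$ whenever $c\notin L(x)$. Since $c$ was arbitrary, every $x$ has a color from its list. The coloring is rainbow on $E$ because $H$ contains these hyperedges. ∎

*Proof of Theorem 1.* Both problems are in NP by (L1) and (L2). Lemmas 1 and 2 turn the formula into a hypergraph $H=(V,E)$ without isolated vertices, where $|V|=O(s)$ and $|E|,k=O(\sqrt s)$. It has a rainbow $k$-coloring if and only if the formula is satisfiable.

In both constructions, every vertex is a good, and every agent $i$ has a *personal good* $g_i$. Fix an order on $V$. Subsets of $V$ displayed in a ranking appear in this order. The goods denoted by "rest" are ranked arbitrarily.

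*Part 1.* Create an agent $z$, color agents $c_1,\dots,c_k$, and an agent $a_e$ for each $e\in E$. Add a good $f$ and freeze it to $z$. The rankings are

$$\begin{aligned}
z&:\ g_z\succ V\succ f\succ\text{rest},\\
c_j&:\ g_{c_j}\succ V\succ\text{rest},\\
a_e&:\ f\succ e\succ g_{a_e}\succ\text{rest}.
\end{aligned}$$

Given a rainbow coloring $\sigma$, consider the following picking sequence. First, $z$ and the color agents take their personal goods. Next, for each $x\in V$ in order, agent $c_{\sigma(x)}$ takes $x$. Then $z$ takes $f$, and each $a_e$ takes her personal good. By (L1), the result $A$ is a PO completion. The only nonempty sets $T_i(A)$ are $T_{a_e}(A)=\{f\}\cup e$. The goods in each such set have distinct owners, so $A$ is EF1.

Conversely, let $A$ be an EF1+PO completion. If some $a_e$ held a good $x\in V$, exchanging $x$ for $f$ would benefit both $a_e$ and $z$. So no $a_e$ holds a good of $V\cup\{f\}$, which gives $T_{a_e}(A)\supseteq\{f\}\cup e$. Agent $z$ holds $f$, and every vertex lies in a hyperedge. By (L2), she holds no vertex. All vertices therefore go to color agents, and (L2) says that the induced coloring is rainbow.

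*Part 2.* Create $k$ color agents and two *checkers* for each hyperedge. Freeze every personal good to its agent. Each color agent ranks her personal good first. A checker $a$ for the hyperedge $e$ has the ranking

$$a:\ (\text{personal goods of all other checkers})\succ e\succ g_a\succ\text{rest}.$$

Distributing the vertices among the color agents according to a rainbow coloring gives an EF1 completion by (L2).

Conversely, let $A$ be an EF1 completion, and suppose some checker holds a vertex. Let $x$ be the earliest vertex held by any checker, and let $a$ be its owner. Choose a checker $b\ne a$ for a hyperedge containing $x$. By the choice of $x$, both $x$ and $g_a$ belong to $T_b(A)$. Both are held by $a$, contrary to (L2). Hence all vertices go to color agents. Now $e\subseteq T_b(A)$ for each checker $b$ of $e$, so the induced coloring is rainbow.

Finally, a $2^{O(n^{2-\varepsilon})}\mathrm{poly}(m)$ algorithm with $0<\varepsilon<1$ would solve 3-SAT in time $2^{O(s^{1-\varepsilon/2})}$. ∎

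No larger exponent is possible, however many goods are frozen.

**Theorem 2.** *For lexicographic valuations and arbitrary frozen allocations, EF1-Completion and EF1+PO-Completion can be solved in time $2^{O(n^2)}\mathrm{poly}(m)$.*

Once the best good of each agent is guessed, fewer than $n^2$ goods matter for EF1. The others can be picked greedily. For EF1 alone, the same guess also shows that the hypothesis in Theorem 1 cannot be weakened.

**Corollary 1.** *EF1-Completion for lexicographic valuations can be solved in time $2^{O(n^{2-\varepsilon})}\mathrm{poly}(m)$ for some $\varepsilon>0$ if and only if SH is false.*

Both proofs are in Appendix A.

**Maximin Share.** For lexicographic valuations, MMS-Completion and PO-Completion are each solvable in polynomial time [17]. Their combination contains a known hard problem.

**Theorem 3.** *For lexicographic valuations, MMS+PO-Completion is NP-complete, even with a single frozen good.*

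*Proof.* Maximin shares are computable in polynomial time [17, Proposition 4], so the problem is in NP by (L1).

Saban and Sethuraman [18] prove that the following problem is NP-complete. Given $n$ agents with strict rankings of $n$ goods, an agent $i$ and a good $f$, is there a picking sequence in which every agent appears once and $i$ takes $f$?

Keep these rankings and freeze $f$ to $i$. Since $m=n$, each agent's maximin share is the value of her least preferred good. An allocation is thus MMS exactly when everyone receives one good. By (L1), the MMS+PO completions are precisely the outcomes of the required picking sequences. ∎

## 4 General Additive Valuations

**Fairness and Pareto Optimality.** A single reduction handles all of our fairness notions.

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1/5]$. Consider instances with two additive agents and a single frozen good, in which $v_i(g)\le\varepsilon v_i(M)$ for every agent $i$ and good $g$. It is $\Sigma_2^p$-hard to distinguish instances satisfying (a) from instances satisfying (b):*

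- *(a) Some completion is envy-free and PO.*
- *(b) In every PO completion $A$, some agent $i$ has $v_i(A_i)\le\varepsilon v_i(M)$.*

In the reduction, PO completions correspond to subset sums $w$ for which $w+1$ is not a subset sum. We arrange that such gaps either recur periodically or occur only near the two extremes. For this we use the problem **Residue Cover**: given $Q\ge2$ and $a_1,\dots,a_k\in[Q]$ in binary, is every integer congruent modulo $Q$ to $\sum_{i\in I}a_i$ for some $I\subseteq[k]$?

**Lemma 3.** *Residue Cover is $\Pi_2^p$-hard.*

*Proof.* Let $G=(V,E)$ be a graph with at least one edge, oriented arbitrarily. It is *$\mathbb Z_3$-colorable* if for every $b:E\to\mathbb Z_3$ there is $c:V\to\{0,1,2\}$ such that

$$c(y)-c(x)\not\equiv b(e)\pmod 3\qquad\text{for every edge }e=(x,y).$$

This property does not depend on the orientation, and deciding it is $\Pi_2^p$-complete [15].

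Assign the first $|E|$ primes greater than 3 to the edges, and let $q_e$ be the square of the prime assigned to $e$. The numbers $q_e$ are polynomially bounded and pairwise coprime. Each has the form $q_e=3h_e+1$ with $h_e\ge8$. Put $Q=\prod_eq_e$, and identify $\mathbb Z_Q$ with $\prod_e\mathbb Z_{q_e}$ by the Chinese remainder theorem. The numbers $a_i$ are the representatives in $[Q]$ of the following elements:

- for each vertex $x$, two copies of the element whose $e$-coordinate is $h_e$ if $x$ is the head of $e$, is $-h_e$ if $x$ is the tail of $e$, and is $0$ otherwise;
- for each edge $e$, exactly $q_e-3$ copies of the unit vector in coordinate $e$.

This construction takes polynomial time.

Suppose we select $c(x)$ copies for each vertex $x$. For $e=(x,y)$, put $d=c(y)-c(x)\in\{-2,\dots,2\}$. The selected elements contribute $h_ed$ to coordinate $e$. Using the unit vectors, and independently for each edge, we can then reach every value in this coordinate except those in

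$$J_e(d)=\{h_ed-2,\ h_ed-1\}\pmod{q_e}.$$

Writing $h=h_e$, these sets are as follows.

| $d$ | $0$ | $1$ | $-2$ | $2$ | $-1$ |
|---|---|---|---|---|---|
| $J_e(d)$ | $\{3h-1,3h\}$ | $\{h-2,h-1\}$ | $\{h-1,h\}$ | $\{2h-2,2h-1\}$ | $\{2h-1,2h\}$ |

Sets belonging to different classes of $d$ modulo 3 are disjoint. The sets belonging to any one class have a common element.

Suppose $G$ is $\mathbb Z_3$-colorable, and let $t=(t_e)$ be a target. Let $b(e)$ be the class of those $d$ with $t_e\in J_e(d)$, or $0$ if there are none. A coloring $c$ for $b$ satisfies $t_e\notin J_e(c(y)-c(x))$ on every edge $e=(x,y)$. Hence $t$ is a subset sum.

Conversely, suppose every target is a subset sum, and let $b$ be given. Choose $t_e$ common to all $J_e(d)$ with $d\equiv b(e)\pmod 3$. A subset with sum $t$ defines a map $c$ with $t_e\notin J_e(c(y)-c(x))$ on every edge. Hence $c(y)-c(x)\not\equiv b(e)\pmod 3$ on every edge. ∎

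*Proof of Theorem 4.* We reduce from the complement of Residue Cover. Put $K=\lceil(k+2)/\varepsilon\rceil$ and create the following goods.

| | good $j\in[k]$ | $K$ further goods, each | $y_1$ | $y_2$ | $f$ |
|---|---|---|---|---|---|
| Agent 1 | $a_j$ | $Q$ | $2Q$ | $0$ | $1/2$ |
| Agent 2 | $a_j$ | $Q$ | $0$ | $2Q$ | $1$ |

Freeze $f$ to agent 1. Call the first $k+K$ goods *common*, and call their shared values *weights*. Let $S=\sum_ja_j\le kQ$, and let $W=S+KQ$ be the total weight. Let $\mathcal W$ be the set of weights of sets of common goods. For both agents,

$$\varepsilon v_i(M)\ge\varepsilon KQ\ge(k+2)Q.\tag{2}$$

In particular, every good is worth at most $\varepsilon v_i(M)$.

*Claim.* A completion that gives common goods of total weight $w$ to agent 1 is PO if and only if each $y_i$ goes to agent $i$ and $w+1\notin\mathcal W$.

If $y_i$ is held by the other agent, moving it to agent $i$ is a Pareto improvement. It therefore suffices to compare allocations in which both of these goods are correctly placed. Leaving out their contribution, the completion has utilities $(w+\frac12,\ W-w)$. Every allocation giving $f$ to agent 1 has the same utility sum, so it cannot dominate the completion. An allocation giving $f$ to agent 2 and weight $w'$ to agent 1 has utilities $(w',\ W-w'+1)$. Since weights are integers, it dominates exactly when $w+\frac12\le w'\le w+1$, that is, when $w'=w+1$. This proves the claim.

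*Suppose some residue is not covered.* The residue $0$ is covered by the empty set. So there is a subset sum $w_0$ of the $a_j$ such that the residue of $w_0+1$ is not covered. All of $w_0,w_0+Q,\dots,w_0+KQ$ lie in $\mathcal W$. Since $w_0\le S\le W/2\le KQ$, one of them, say $w$, satisfies $|2w-W|\le Q$.

Every member of $\mathcal W$ has a covered residue, so $w+1\notin\mathcal W$. The claim gives a PO completion in which agent 1 receives weight $w$. It is envy-free because

$$2Q+w+\tfrac12\ge W-w\qquad\text{and}\qquad 2Q+W-w\ge w+1 .$$

Thus (a) holds.

*Suppose every residue is covered.* Any integer $t\in[S,KQ]$ is congruent to a subset sum $w_0\in[0,S]$ of the $a_j$. Then $t=w_0+jQ$ for some $0\le j\le K$, so $t\in\mathcal W$. By the claim, every PO completion has $w+1<S$ or $w\ge KQ$. In the first case agent 1 has utility at most $2Q+S$, and in the second case agent 2 does. Since $2Q+S\le(k+2)Q$, inequality (2) gives (b). ∎

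**Corollary 2.** *Let $p$ be EF, EF1, Prop1, or $\alpha$-MMS for a fixed rational $\alpha\in(0,1]$. For additive valuations, $p$+PO-Completion is $\Sigma_2^p$-complete, even with two agents and a single frozen good.*

*Proof.* For membership, guess a completion $A$ and check universally that no allocation dominates it. EF, EF1 and Prop1 can be tested directly. The $\alpha$-MMS condition is also universal: it says that $v_i(A_i)\ge\alpha\min_jv_i(Y_j)$ for every agent $i$ and completion $Y$.

For hardness, apply Theorem 4 with $\varepsilon=\alpha/5$, taking $\alpha=1$ for the first three notions. In case (a), the envy-free completion gives each agent at least $v_i(M)/2\ge\mu_i$, so it satisfies $p$.

In case (b), take a PO completion and an agent $i$ with $v_i(A_i)\le\varepsilon v_i(M)$. Adding one good gives her at most $2\varepsilon v_i(M)<v_i(M)/2$, so Prop1 fails. The other bundle without any one good is worth at least $(1-2\varepsilon)v_i(M)>v_i(A_i)$ to her, so EF1 and EF fail. Finally, assigning goods one by one to the less valuable of two bundles shows that

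$$\mu_i\ge\tfrac{1-\varepsilon}{2}\,v_i(M)\ge\tfrac25\,v_i(M).$$

Hence $v_i(A_i)<\alpha\mu_i$. ∎

The binary encoding is essential for two agents. For integer values in unary, dynamic programming over the goods lists all attainable tuples consisting of the four values $v_i(A_j)$ and each agent's largest value for a good in the other bundle. Doing this for completions and for arbitrary allocations decides all of the above problems in polynomial time.

**Pareto Optimality Alone.** With one frozen good $f$, PO-Completion is easy. The answer is no if its owner values $f$ at zero and another agent values it positively. Otherwise, give the owner $f$ and all goods she values positively, and give each remaining good to an agent who values it most. A second frozen good, however, can replace the fairness requirement in our reduction.

**Theorem 5.** *For additive valuations, PO-Completion is $\Sigma_2^p$-complete. This holds even for two agents with one frozen good each, and even when the frozen allocation is PO with respect to the frozen goods.*

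The proof is in Appendix B.

## 5 Conclusion

For additive valuations, one frozen good and two agents already give the full complexity of fair and efficient completion. For lexicographic valuations, one frozen good already forces the worst possible exponent in the running time for EF1+PO, assuming SH.

Two questions remain. Does Corollary 2 hold with one frozen good, many agents, and values in unary? And is EF1-Completion for lexicographic valuations solvable in polynomial time for every fixed number of frozen goods?

## A Omitted Material from Section 3

*Proof of Lemma 1.* By Tovey's transformation [20] (see [14, Lemma 4]), we may assume that the formula has $O(s)$ variables and clauses, that every clause has three distinct variables, and that every variable occurs in at most four clauses. Let $q$ be the square root of the number of variables, rounded up.

Divide the variables into $q+8$ groups of size at most $q$, so that variables sharing a clause lie in different groups. This can be done greedily. When a variable is inserted, at most $q-1$ groups are full, and at most eight contain a variable sharing a clause with it.

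For a variable $y$ in group $j$, give its literals the colors $\chi(y)=2j-1$ and $\chi(\neg y)=2j$. The vertices are the variables and the clauses, with lists

$$L(y)=\{\chi(y),\chi(\neg y)\},\qquad L(C)=\{\chi(\lambda):\lambda\in C\}.$$

There are $2q+16$ colors. Each occurs in at most $q$ variable lists and at most $4q$ clause lists.

Call $\{y,C\}$ a *pair* if the variable $y$ occurs in $C$. We claim that the formula is satisfiable exactly when some coloring from the lists gives distinct colors to the two members of every pair.

Given a satisfying assignment, color each variable by its false literal and each clause by one of its true literals. The variables of a clause lie in different groups, so every pair gets distinct colors. Conversely, given such a coloring, declare false the literal whose color its variable receives. If $C$ has color $\chi(\lambda)$ with $\lambda\in C$, then the variable of $\lambda$ has color $\chi(\neg\lambda)$. So $\lambda$ is true.

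It remains to merge pairs into few hyperedges. Say that two pairs *conflict* if their clauses contain variables from a common group. Each group meets at most $4q$ clauses, which give at most $12q$ pairs. Each pair therefore conflicts with fewer than $36q$ others. Greedily divide the pairs into at most $36q$ classes without conflicts, and take the union of each class as a hyperedge. Within a class, vertices from different pairs have disjoint lists. A coloring from the lists is thus rainbow exactly when every pair gets distinct colors. ∎

*Proof of Theorem 2.* In an EF1 completion $A$, the set $T_i(A)$ is a prefix of $i$'s ranking. By (L2), it has at most $n-1$ goods. Guess its size $t_i\le\min(m,n-1)$ for each $i$. There are at most $n^n$ guesses.

For a fixed guess, let $T_i$ consist of the top $t_i$ goods of $i$. If $t_i<m$, freeze her next good to her. Discard the guess if some good becomes frozen to two agents. Call a completion of the new frozen allocation *valid* if no agent holds two goods of any $T_i$. A valid completion has $T_i(A)\subseteq T_i$, so it is EF1. Every EF1 completion is valid for its own guess. It therefore suffices to decide whether a valid PO completion exists. Put $R=\bigcup_iT_i$, so that $|R|<n^2$.

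For $P\subseteq M$, say that agent $j$ *may take $g$ after $P$* if $g$ is not frozen to another agent and $P$ contains every good that $j$ ranks above $g$. This condition is preserved when $P$ grows. By (L1), PO completions are exactly the outcomes of taking all goods one at a time subject to this rule.

For $S\subseteq R$, obtain $\mathrm{cl}(S)$ from $S$ by repeatedly adding a good outside $R$ that some agent may take after the current set. The result is the least superset of $S$ closed under this operation. It is monotone in $S$ and computable in polynomial time.

Build a directed graph on the states $(S,D)$, where $S\subseteq R$ and $D\subseteq N\times N$. A pair $(i,j)\in D$ records that $j$ holds a good of $T_i$. For $g\in R\setminus S$ and $j\in N$, put $D_{g,j}=\{(i,j):g\in T_i\}$. Include the arc

$$(S,D)\longrightarrow(S\cup\{g\},\ D\cup D_{g,j})$$

if $j$ may take $g$ after $\mathrm{cl}(S)$ and $D\cap D_{g,j}=\emptyset$. Accept the guess if $\mathrm{cl}(R)=M$ and some state $(R,D)$ is reachable from $(\emptyset,\emptyset)$.

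Suppose the guess is accepted. First pick the goods of $\mathrm{cl}(\emptyset)$ in the order in which they were added. For each arc of an accepting path, let $j$ take $g$, and then pick goods outside $R$ until $\mathrm{cl}(S\cup\{g\})$ is reached. This allocates all of $M$ and yields a PO completion. It is valid by the disjointness condition on the arcs.

Conversely, take a picking sequence for a valid PO completion. By induction, the set $P$ of goods picked at any time satisfies $P\subseteq\mathrm{cl}(P\cap R)$. A pick inside $R$ preserves this by monotonicity, and a pick outside $R$ preserves it because $\mathrm{cl}(P\cap R)$ is closed. Together with validity, this shows that the picks inside $R$ form a path from $(\emptyset,\emptyset)$ to a state $(R,D)$. Taking $P=M$ gives $\mathrm{cl}(R)=M$.

There are at most $2^{2n^2}$ states per guess, which gives the stated running time. For EF1 alone, drop the ranking condition from the definition of "may take." ∎

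*Proof of Corollary 1.* One direction is Theorem 1. For the other, suppose that 3-SAT with $s$ clauses can be solved in time $2^{O(s^{1-\delta})}$. We may assume $0<\delta<1/2$.

Make the same guesses as in the preceding proof. Validity depends only on the owners of the goods in $R$. Build a Boolean circuit whose inputs are the binary names of these owners, with the owners of frozen goods fixed. The circuit checks that each name belongs to $[n]$. For each $i$, it sorts the owners of $T_i$ and checks that consecutive names differ.

A sorting network with $O(n\log^2n)$ comparators suffices for each $i$ [3], and each comparator needs $O(\log n)$ gates. The circuit thus converts to an equisatisfiable 3-CNF formula with $O(n^2\log^3n)$ clauses. The total running time is at most

$$n^n\cdot2^{O((n^2\log^3n)^{1-\delta})}\,\mathrm{poly}(m)\le2^{O(n^{2-\delta})}\,\mathrm{poly}(m).\qquad∎$$

## B Omitted Material from Section 4

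*Proof of Theorem 5.* Membership follows as in Corollary 2. For hardness, take an instance of Residue Cover, and put $S=\sum_ja_j\le kQ$ and $K=2k+1$.

Both agents value each *common* good at its weight. These goods consist of $k$ goods of weights $a_1,\dots,a_k$, another $K$ goods of weight $Q$, and a good $f_2$ of weight $KQ$. There is one further good $f_1$, with

$$v_1(f_1)=kQ+\tfrac12,\qquad v_2(f_1)=kQ+1.$$

Freeze $f_i$ to agent $i$. The frozen allocation is PO: agent 2 loses value unless she keeps $f_2$, and agent 1 then needs $f_1$.

Let $W$ be the total common weight, and let $\mathcal W$ be the set of weights of sets of common goods, where $f_2$ may be used. A completion gives agent 1 some common weight $w\in[0,S+KQ]$ and has utilities $(w+kQ+\frac12,\ W-w)$. Every allocation giving $f_1$ to agent 1 has the same utility sum and cannot dominate it. An allocation giving $f_1$ to agent 2 and weight $w'$ to agent 1 has utilities $(w',\ W-w'+kQ+1)$. It dominates exactly when $w'=w+kQ+1$. The completion is therefore PO if and only if $w+kQ+1\notin\mathcal W$.

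If some residue is not covered, choose a subset sum $w$ of the $a_j$ for which the residue of $w+1$ is not covered. Then $w+kQ+1\notin\mathcal W$, and we obtain a PO completion.

Now suppose every residue is covered. The $K$ goods of weight $Q$, together with $f_2$, realize every multiple of $Q$ from $0$ to $2KQ$. Hence $\mathcal W$ contains every integer in $[S,2KQ]$. Every completion satisfies

$$S\le w+kQ+1\le KQ+2kQ+1\le2KQ,$$

so no completion is PO. A PO completion thus exists exactly when some residue is not covered, and Lemma 3 finishes the proof. ∎
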